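\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rem}{Remark}
\newtheorem{defi}{Definition}
\newenvironment{NewProof}{{\noindent\it Proof.}}{\hfill$\blacksquare$\par}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks[4]

\begin{document}
\title{Partially Observable Minimum-Age Scheduling:\\ A Polynomial-Time Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An access point (AP) samples one of $N$ sensors in each slot and pays the age-of-information (AoI) of the data it receives. The sensors refresh independently, each with its own known probability per slot. Their ages are not truncated and are seen only when sampled. Minimizing the long-run sampled AoI is a restless bandit problem with partially observable, infinite-state arms. This paper proves that the problem has a polynomial-time approximation scheme: for every fixed $\eps>0$, a randomized policy within a factor $1+\eps$ of the best history-dependent policy can be computed in polynomial time, for any $N$ and any sensing probabilities. To obtain the scheme, we 1) identify a hierarchy of time scales, with Fibonacci exponents, on which stale sensors are worth revisiting, 2) separate a near-optimal policy into a stochastic control problem of constant size and a deterministic periodic plan, and 3) compute the best plan by a dynamic program whose states have logarithmically many bits. The degree of the polynomial grows rapidly with $1/\eps$, so the result concerns complexity and does not give a practical algorithm.
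\end{abstract}

\section{Introduction}
Monitoring and control systems are only as good as their data are fresh. The {\it Age-of-Information} (AoI) \cite{KYG} makes freshness measurable, and scheduling for low AoI has been studied extensively when the scheduler can see the ages. Much less is known when looking at an age uses up the very slot being scheduled.

\subsection{Minimum-age Scheduling with Hidden Ages}
Shao, Cao, Liew and Chen \cite{Shao} introduced a basic model of this situation. Several sensors watch one object through unreliable channels. Once per slot, an access point (AP) asks one sensor for its latest reading, and only then learns how old that reading is. They asked which sampling policy minimizes the long-run average of the sampled ages.

The problem is a restless multi-armed bandit (RMAB) whose arms are partially observable Markov decision processes (POMDPs). Citing the PSPACE-hardness of general POMDPs, the authors of \cite{Shao} set the optimal policy aside and analyzed an approximation to the greedy policy. We return to their original question: {\it how close to the optimal sampled AoI can a polynomial-time algorithm come}?

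\subsection{Related Work}
\textbf{Minimum-age scheduling} -- The closest work is \cite{Shao}. It evaluates a relaxed greedy policy and gives a lower bound based on sensors that report on their own initiative. Kal{\o}r and Popovski \cite{KP} treat sensors with overlapping views and give heuristics for partially observable variants. Zhao and Kadota \cite{ZK} obtain performance guarantees for separate sources whose ages the scheduler does not know. Recent work on partial observations uses index policies \cite{Wang} and model predictive control \cite{CUA}. We know of no published approximation scheme for the model of \cite{Shao}.

\textbf{RMAB} -- General RMABs are PSPACE-hard \cite{PT}. Whittle's index policy \cite{Whittle} is asymptotically optimal, under a stability condition, when a fixed fraction of many arms is played \cite{WW}. Here only one arm is played. For hidden two-state arms, the index is known in closed form \cite{LZ}, and Guha, Munagala and Shi \cite{GMS} give a $(2+\eps)$-approximation for reward maximization, which extends to their monotone bandits. Index policies for more hidden states are developed in \cite{Liu}. These results do not give a multiplicative guarantee for the cost considered here.

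\textbf{Approximation schemes} -- Schemes are known for data broadcast \cite{KSY} and recharging bandits \cite{IK}, which have no hidden states, and for a class of finite-horizon stochastic dynamic programs \cite{FLX}. We borrow three general techniques: Poisson approximation of many small random items \cite{LY}, geometric bucketing of time stamps \cite{DGIM}, and dynamic programming over a randomly shifted dyadic decomposition \cite{Arora}.

\subsection{Contributions}
We prove that the problem of \cite{Shao}, with untruncated ages, has a polynomial-time approximation scheme (Theorem~\ref{thm:main}). No symmetry, indexability or large-system limit is assumed. The hard case is that in which every sensor is unreliable. It presents two obstacles.
\begin{enumerate}[a)]
\item A good policy needs a long memory. It watches moderately old sensors in order to catch fresh readings cheaply, watches older sensors in order to find the moderately old ones, and so on. The number of layers is unbounded.
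\item Rounding the sensing probabilities leaves logarithmically many sensor types, all coupled by the single sample per slot. A polynomial-size state can therefore hold only a constant number of bits per type, on average.
\end{enumerate}

For a), we show that all layers except the fastest can follow a deterministic plan. A slight dilation of time also makes the cost of the layers decay geometrically, so that very high layers may be operated crudely. For b), let $\varphi=(1+\sqrt5)/2$. The stocks of a type with $D$ layers take $O_\eps(D^34^D)$ bits to describe, but only a fraction $O(\varphi^{-4D})$ of the types can have $D$ layers. The scheme is polynomial because $4<\varphi^4$.

\section{System Model}
\subsection{Age of Information of the Sensors}
There are $N$ sensors with known rational success probabilities $q_n\in(0,1)$.

\begin{defi}[AoI of sensors]
Independently across sensors and slots, $a_n^t=1$ with probability $q_n$, and $a_n^t=a_n^{t-1}+1$ otherwise. The ages start in their stationary distribution.
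\end{defi}

Put $\rho_n=-\ln(1-q_n)$. Equivalently, sensor $n$ makes {\it captures} at the points of a Poisson process of rate $\rho_n$. Its {\it true age} is the time since its latest capture, and $a_n^t$ is the true age at time $t$ rounded up.

\subsection{Sampling Policy of the AP}
In slot $t$, a policy $\mu$ chooses a sensor $n^t$ from past observations and private randomness, and then observes $a_{n^t}^t$. Let
\begin{equation*}
J(\mu)=\limsup_{T\to\infty}\frac1T\,\mathbb{E}\sum_{t=1}^Ta^t_{n^t},\qquad J^*=\inf_\mu J(\mu).
\end{equation*}

\begin{thm}[approximation scheme]\label{thm:main}
For every fixed $\eps>0$, there is an algorithm that, given $q_1,\dots,q_N$, runs in time polynomial in the input length and outputs a randomized policy $\mu$ with
$J(\mu)\le(1+\eps)J^*$.
The policy takes expected polynomial time per slot and uses at most $\eps J^*+O_\eps(1)$ distinct sensors.
\end{thm}

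We ignore rounding errors in evaluating $\exp$ and $\ln$ and in drawing random variables. Constants in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ may depend on $\eps$.

Two conventions will be useful. First, a sample reveals all past captures of the sensor. Indeed, the AP can draw the missing details, when needed, from their conditional law, and they have no bearing on later ages. Second, by ignoring captures at random, the AP can {\it thin} a sensor to any smaller rate. In particular, raising the rates does not increase $J^*$.

The {\it known age} $\alpha_n(t)$ is the time since the latest revealed capture of sensor $n$. Its {\it window} $w_n(t)\le\alpha_n(t)$ is the time since it was last sampled. Both are infinite before the first sample.

\section{A Probing Formulation}
It is easier to design policies in a model that does not fix the number of samples per slot.

\begin{defi}[probing strategy]
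A probing strategy may, at any real time, probe any number of sensors one after another. A probe reveals the past of the sensor and costs its true age. The strategy also pays the {\em held age} $\Delta(t)=\min_n\alpha_n(t)$ per unit time. Its cost is the long-run expected total per unit time.
\end{defi}

\begin{lem}[from probing to sampling]\label{lem:convert}
Let $\beta\ge1$. Suppose a probing strategy for rates $\rho_n'\le\beta\rho_n$ has cost $Y$ and uses $m$ sensors. Then there is a policy for the rates $\rho_n$ that uses the same sensors and has $J\le\beta Y+2m+1$.
\end{lem}

\begin{NewProof}
Dilating time by $\beta$ gives a strategy of cost at most $\beta Y$ for the rates $\rho_n'/\beta$, which are available by thinning. Divide time into frames of $m$ slots. In each frame, replay what the strategy did in the previous frame, sampling each sensor when it is first needed. Spend the remaining slots on the sensor that attained $\Delta$ at the end of the previous frame. A replay slot costs at most $2m+1$ more than its probe. Any other slot costs at most $2m+1$ more than the mean of $\Delta$ over the previous frame.
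\end{NewProof}

\section{Lower and Upper Bounds to the Optimal Policy}
This section finds the scales on which the scheme operates.

\subsection{The Scales of a Sensor}
Let $F_0=0,F_1=1,\dots$ be the Fibonacci numbers. Put $s_k=F_{2k}/F_{2k+1}$ and $\theta_k=1/F_{2k+1}$, with limits $s_\infty=1/\varphi$ and $\theta_\infty=0$. Then
\begin{equation}\label{eq:st}
s_{k+1}=\frac{1+s_k}{2+s_k},\qquad\theta_{k+1}=\frac{\theta_k}{2+s_k}.
\end{equation}
For a rate $\rho$, a target age $K$ and $j\ge0$, define
\begin{equation*}
x_j=\rho^{F_{2j+1}}K^{F_{2j+2}},\quad\tau_j=\frac{x_j}{\rho},\quad z_j=\rho^{-F_{2j}}K^{1-F_{2j+1}}.
\end{equation*}
Thus $\tau_0=K$, $\tau_1=\rho K^3$, $z_0=1$, and
\begin{align}
z_{j+1}&=z_j/x_j=K\tau_j/\tau_{j+1},\label{eq:z}\\
z_j&=x_j^{1+s_k}K^{1-\theta_k}z_{j+k+1}^{\theta_k}.\label{eq:zk}
\end{align}
Eq.~\eqref{eq:zk} follows from \eqref{eq:st} and \eqref{eq:z} by induction on $k$. Eq.~\eqref{eq:z} explains the definitions: probing $z_{j+1}$ sensors of age $\tau_{j+1}$ every $\tau_j$ time units costs $K$ per unit time and, if $x_j\le1$, maintains about $z_j$ sensors of age $\tau_j$.

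With $\ell=\ln K$ and $\xi=\ln(\rho K^\varphi)$, the identity $F_{i+1}-\varphi F_i=(-\varphi)^{-i}$ gives
\begin{equation}\label{eq:logs}
\begin{split}
\ln x_j&=F_{2j+1}\xi-\varphi^{-2j-1}\ell,\\
\ln(K/z_j)&=F_{2j}\xi+\varphi^{-2j}\ell.
\end{split}
\end{equation}

\begin{defi}[scale of the network]
Let $\sigma(\rho,K)=\inf_{j\ge1}1/z_j$. From now on, $K$ is the largest power of two with $\sum_n\sigma(\rho_n,K)\le1$.
\end{defi}

By \eqref{eq:logs}, $\sigma=0$ if $\xi<0$. Hence the largest rate is at least $(2K)^{-\varphi}$. If $\xi\ge0$ and $K\ge1$, then $\sigma\ge1/K$ and $x_j$ is nondecreasing in $j$. Below, $o(\cdot)$ refers to $K\to\infty$ with the accuracy parameters fixed.

For large $K$, call a sensor {\it fast} if $\rho>K^{-7/5}$ and {\it slow} otherwise. A fast sensor has $x_1>1$, so $\sigma=\rho K$. There are thus at most $K^{2/5}$ fast sensors, and probing all of them once has expected cost at most $K^{9/5}$.

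\subsection{The Cost of Knowing Young Sensors}
Fix a policy and a long horizon $T$, and let $\av{\cdot}$ denote expectation at a uniformly random real time in $[0,T]$. Consider $N'$ sensors of a common rate $\rho\le1$. Let $\kappa$ be the expected cost per slot spent on them, and put $\pi(b)=\av{\#\{n:\alpha_n\le b\}}$, counting only these sensors.

\begin{lem}[occupancy bounds]\label{lem:occ}
Let $T\ge1/\rho$ and $\chi_n=\rho\max\{\alpha_n,1\}$. For $0\le k\le\infty$,
\begin{gather}
\pi(b)\le8(\rho b)^{1+s_k}\kappa^{1-\theta_k}N'^{\theta_k},\label{eq:occ1}\\
\Big\langle\sum_{n:\chi_n\le1}\chi_n^{-1-s_k}\Big\rangle\le102\,\kappa^{1-\theta_k}\big(N'\ln(e/\rho)\big)^{\theta_k}.\label{eq:occ2}
\end{gather}
\end{lem}

\begin{NewProof}
See Appendix~\ref{app:occ}.
\end{NewProof}

Combining \eqref{eq:occ1} and \eqref{eq:zk}, for $t>0$ and finite $k$ we have
\begin{equation}\label{eq:occ3}
\frac{\pi(t\tau_j)}{8\max\{t,t^2\}z_j}\le\Big(\frac\kappa K\Big)^{1-\theta_k}\Big(\frac{N'}{z_{j+k+1}}\Big)^{\theta_k}.
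\end{equation}
The right side is at most $\kappa/K+N'/z_{j+k+1}$. The next lemma is a converse to \eqref{eq:occ1}.

\begin{lem}[nested probing]\label{lem:nest}
Let $c=2^{-9}$ and $x=\rho b\le1$. Suppose $p,y>0$ satisfy $p\le cy^{1-\theta_k}x^{1+s_k}$ for all $k$. Then one sensor can be probed at cost at most $y$ per unit time so that, after a finite warm-up, the following holds at every multiple of $b$:
$\Pr(\alpha\le b)\ge p$, and $\Pr(\alpha\le ib)\ge ip/2$ for integers $1\le i\le x^{-1/\varphi}$.
\end{lem}

\begin{NewProof}
We construct a rule that, at each multiple of $b$, declares the sensor {\it ready} with probability exactly $p$, and only when $\alpha\le b$.

Put $p'=2p/x\le2c$ and $X=yx^2/(8p)$. The case $k=\infty$ gives $X\ge64x^{1-1/\varphi}$. Let $x'=\rho b'$ be the largest multiple of $x$ not exceeding $X$, so that $x'\ge X/2\ge32x$. In each cell of the grid of mesh $b'$, the sensor will be {\it watched} with probability $p'$, which means that it is probed every $b$ time units.

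If $x'>1$, decide this by a coin. The cost is $p'/x=y/(4X)\le y$. If $x'\le1$, the triple $(p',y/2,x')$ satisfies the hypothesis. Indeed, its $k$-th condition follows from
\begin{equation*}
p^{2+s_k}\le c\,2^{-9}y^{2+s_k-\theta_k}x^{3+2s_k},
\end{equation*}
which follows from the $(k+1)$-th condition for $(p,y,x)$ by \eqref{eq:st}. Apply the construction recursively, and watch the sensor in the cells at whose start it is ready. Watching costs at most $2p'b'/b\le y/2$, so the total is at most $y$.

A watched sensor captures in a given cell of length $b$ with probability $1-e^{-x}\ge x/2$. A further coin reduces the probability of this joint event to exactly $p$. Finally, among $i\le x^{-1/\varphi}$ consecutive cells of length $b$, at least $i/2$ lie in one cell of length $b'$. A capture is found in them with probability at least $p'(1-e^{-ix/2})\ge ip/2$.
\end{NewProof}

\subsection{The Order of the Optimal AoI}
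\begin{prop}[order and backup strategy]\label{prop:order}
For large $K$, we have $K/64\le J^*\le O(K)$. Moreover, for fixed $\delta\in(0,1]$ and large $K$, there is a probing strategy that uses at most $2\delta K+o(K)$ sensors and spends at most $2\delta K+o(K)$ per unit time on probes, such that for all $L\ge0$ the long-run mean of $(\Delta-LK)_+$ is $O(\delta^{-1}e^{-c\delta L/8}K)+o(K)$.
\end{prop}

\begin{NewProof}
Consider a policy with average cost $J\le K/3$. At least half of its samples cost at most $2J$, and each of these leaves a known age at most $3J$ for one time unit. Apply \eqref{eq:occ3} with $j=0$ to each sensor separately, and optimize over $k$. Up to an error vanishing as $T\to\infty$, this gives
$\frac12\le\frac{24J}K(\frac JK+1)\le\frac{32J}K$.
Hence $J^*\ge K/64$.

For the strategy, put $b=2K$ and $\sigma_n=\sigma(\rho_n,b)$, so that $\sum_n\sigma_n>1$. Probe all fast sensors every $b$ time units. If their $\sigma_n$ sum to less than $1/2$, also choose slow sensors with $\sigma_n>0$ whose $\sigma_n$ sum to a value in $[\delta/2,\delta]$. Since $1/b\le\sigma_n=o(1)$, this is possible with at most $2\delta K$ sensors. Run Lemma~\ref{lem:nest} on them independently, with $p=c\sigma_n$ and $y=b\sigma_n$. Its hypothesis follows from \eqref{eq:zk} with $j=0$ and $b$ in place of $K$.

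In either case, $\Pr(\Delta>(i+1)b)\le e^{-c\delta i/4}$ for $i\le K^{1/5}$. Probe the sensor of largest rate every $K^2$ time units as well. This costs $o(1)$ and ensures $\mathbb E\Delta^2=O(K^4)$, so the rest of the tail is negligible by the Cauchy--Schwarz inequality. Taking $\delta=1$ and $L=0$, Lemma~\ref{lem:convert} gives $J^*=O(K)$.
\end{NewProof}

\begin{rem}
The greedy policy cannot replace the scheme. For $N>2q^{-1/\varphi}$ identical sensors, Proposition~\ref{prop:order} gives $J^*=\Theta(q^{-1/\varphi})$ as $q\to0$. The expected age $i$ slots after observing age $k$ is $1/q+(1-q)^i(k-1/q)$, so greedy never leaves a sensor whose age is below $1/q$. The frequencies $f_k$ of its sampled ages therefore satisfy $f_{k+1}\ge(1-q)f_k$ for $k<1/q$. Hence $f_k=O(q)$ for $k\le1/(2q)$, and greedy costs $\Omega(1/q)$.
\end{rem}

\section{The Decoupled Block Problem}\label{sec:block}
This section isolates the decisions that must react to individual observations. Let $\eps\le1/2$ be a power of two. Choose a power of two $L=L(\eps)\ge2$ such that, for large $K$, the backup strategy with $\delta=\eps$ has mean $(\Delta-LK)_+$ at most $\eps K$. Put
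\begin{equation*}
h=\eps K,\quad B=L^2K/\eps,\quad H=B/h,\quad A=L^3/\eps^2.
\end{equation*}
A {\it stock} is a finite set of sensors, each carrying a {\it label} $b_n$, which will be an upper bound on its age. The {\it mass} of a sensor is $\rho_nK$, and its {\it price} is $b_n/(\rho_nK^3)$. In this section all prices lie in $(0,2A]$.

\begin{defi}[block problem]
A block consists of $H$ steps of length $h$, and only captures inside the block count. At the end of each step, the AP sees the fast sensors for free. It then probes sensors of a stock $P$ adaptively, paying the label for each probe. Finally it pays $h\min\{LK,\Delta'\}$, where $\Delta'$ is the time since the start of the latest step in which it has seen a capture ($\infty$ if there is none). The least expected total, divided by $B$, is $\Phi(P)$.
\end{defi}

Deleted sensors can be simulated privately, which matters only if one of them captures in the block. Hence
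\begin{equation}\label{eq:delete}
\Phi(P\setminus E)\le\Phi(P)+LKB\sum_{n\in E}\rho_n.
\end{equation}

Divide the prices into classes of width $c_0$. The {\it profile} of a stock lists the total mass in each class, capped at $H\lambda$.

\begin{lem}[only the profile matters]\label{lem:block}
There are constants $c_0,\lambda,C_1$, depending only on $\eps$, with the following property. Suppose all sensors in $P$ and $P'$ have mass at most $\zeta\le1$, and in each class the profile of $P'$ is at least that of $P$ minus $\zeta$. Then any strategy for $P$ can be emulated on $P'$ at an extra cost of at most $(2\eps+C_1\zeta)K$ per unit time.
\end{lem}

\begin{NewProof}
See Appendix~\ref{app:block}.
\end{NewProof}

Fix $\zeta=\eps/C_1$, taking $C_1\ge1$. Given $P$, round its profile down to multiples of $\zeta$, and realize the result by a standard stock $\hat P$ of sensors of mass $\zeta$. Put $\hat\Phi(P)=\Phi(\hat P)$. There are $O_\eps(1)$ standard stocks. Each gives a finite dynamic program of size $O_\eps(1)$, because the fast sensors act as one Poisson stream and only the steps of the captures matter.

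\section{The Periodic Sampling Plan}\label{sec:plan}
We now describe how stocks are supplied to the blocks. We do not know whether $\Phi$ is convex in the profile, so the stocks must be allowed to vary over time.

\subsection{Types and Layers}
Choose $\gamma=1+\eta$ to be an integer root of $2$ with $\eta\le\min\{\eps/2,\zeta/(3H\lambda)\}$. Round every rate up to a power of $\gamma$. In this section, $\rho$, $K$ and $J^*$ refer to the rounded network, and $K$ is sufficiently large in terms of $\eps$.

A {\it type} consists of the $N_\rho$ slow sensors of one rate $\rho$. Put $\sigma_\rho=N_\rho\sigma(\rho,K)$. The {\it depth} of a type is the least $j\ge1$ with $x_j\ge e^{-\sqrt\ell}$, or $\infty$ if there is none. Discard the types with $\xi<-\ln\ell$, which leaves $O_\eps(\ell)$ types. The algorithm tries each
\begin{equation*}
d\in\{5^i\lceil\ln\ln\ell\rceil:0\le i<L/\eps\}
\end{equation*}
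and retains two kinds of types, each with a number $D$ of layers.
\begin{enumerate}
\item A {\it shallow} type has depth at most $d$, and $D$ is its depth.
\item A {\it deep} type has depth greater than $5d$ and $N_\rho\ge K^{1-\varphi^{-9d}}$. For it, $D=3d$.
\end{enumerate}
We write $\mathrm{pl}$ for any quantity bounded by $(\ln\ell)^{O_\eps(1)}$. Note that $e^{O(d)}=\mathrm{pl}$.

For a retained type, put
\begin{equation*}
A_j=A^{4^{j-1}},\quad Q=Q_0^{4^D},\quad\Gamma=2^DA_D\eta^{-1}D\ln Q.
\end{equation*}
Here $Q_0=Q_0(\eps)$ is a power of two so large that $Q\ge\Gamma^6$ for every $D\ge1$. Let $\omega=\sigma_\rho+\ell^{-2}$. Layer $j\in\{1,\dots,D\}$ has the following parameters.
\begin{itemize}
\item Its {\it labels} are the powers of $\gamma$ in $[\tau_jQ^{1-2j},\gamma^2A_j\tau_j]$.
\item Its {\it bundle size} is $u_j=\lceil\omega z_j/Q\rceil$.
\item For $j<D$, its {\it meshes} $g_j$ and $G_j$ are $\tau_jQ^{-2j}$ and $\tau_jQ$, rounded down to powers of two.
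\end{itemize}
Set $g_0=h$ and $G_0=B$. The {\it period} $S$ is the largest of $B$ and the values $G_{D-1}$ of the retained types. Finally, $g_D=G_{D-1}$ for a shallow type and $g_D=S$ for a deep type. A {\it $g$-cell} is an interval $[ig,(i+1)g)$.

\begin{lem}[separation of scales]\label{lem:sep}
For each retained type and $1\le j\le D$:
\begin{enumerate}[(i)]
\item $\tau_j/\tau_{j-1}\ge e^{\ell^{0.9}}$, $g_j\le\tau_jQ^{-2j}$, $u_j\ge K^{1/3}$, and $G_{j-1}\le g_j\le S\le K^2$.
\item $x_j<e^{-\sqrt\ell}$ unless the type is shallow and $j=D$. In every case, $\rho g_D\le Qe^{-\sqrt\ell}$.
\item A shallow type has $N_\rho\min\{1,x_D\}=\sigma_\rho z_D$.
\end{enumerate}
Moreover, $O_\eps(\varphi^{-4D}\ell)$ retained types have a given $D$.
\end{lem}

\begin{NewProof}
We have $\ln(Q^D)=\mathrm{pl}$. By \eqref{eq:z} and \eqref{eq:logs}, $\ln(\tau_j/\tau_{j-1})\ge\varphi^{-2j}\ell-\mathrm{pl}\ge\ell^{0.9}$ for $j\le D+1$. Also $z_j\ge z_1\ge K^{2/5}$ for $j\le D$. This proves (i), except for the bound on $g_D=S$ for deep types.

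A deep type has $x_{5d}<1$, so $|\xi|=O(\varphi^{-20d}\ell)$, and
\begin{equation*}
\ln\tau_j=\big(\varphi-\varphi^{-2j-1}+O(\varphi^{-14d})\big)\ell\qquad(j\le3d).
\end{equation*}
A shallow type has $\xi=\Omega(\varphi^{-4d}\ell)$, and $\ln\tau_{D-1}\le\ln(1/\rho)=\varphi\ell-\xi$. So every deep type has $\ln(\tau_{3d}/S)=\Omega(\varphi^{-6d}\ell)$, which completes (i).

Part (ii) follows from the definitions and (i). For a shallow type, $x_j$ increases and $x_{D-1}<1<x_{D+1}$. Hence $\sup_jz_j=\max\{z_D,z_{D+1}\}$, which is (iii). Lastly, $x_{D-1}<1$ forces $-\ln\ell\le\xi\le O(\varphi^{-4D}\ell)$, and this bounds the number of types.
\end{NewProof}

\subsection{Definition of a Plan}
A plan remembers probe times only approximately. For $u<t$, let $I_t(u)$ be the largest dyadic interval $[r,r')$ containing $u$ with $r'-r\le\eta(t-r')$, and put $\bar w=t-r$. For $u=t$, put $I_t(u)=\{t\}$ and $\bar w=0$. Then
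\begin{equation*}
t-u\le\bar w\le\gamma(t-u).
\end{equation*}
These intervals partition the past and only merge as $t$ grows. By maximality, $r'-r>\eta(t-r')/3$. Thus $O(\eta^{-1}\ln(G_j/g_j))$ of them contain a point of the $g_j$-grid in the current $G_j$-cell.

\begin{defi}[plan]
For each retained type, a plan specifies the following on $[0,S)$.

1) For each layer $j$ and each $g_j$-cell, a {\em stock vector} $v_j$. Here $v_j(b)$, the number of sensors with label $b$, is $0$ or $u_j\lfloor\gamma^i\rfloor$ for an integer $i\ge0$.

2) For $j<D$ and each $G_j$-cell, a {\em schedule}. It splits the layer-$(j+1)$ stock into bundles of $u_{j+1}$ equally labeled sensors, and says at which interior points of the $g_j$-grid each bundle is probed. The rounded window $\bar w$ of a bundle is measured from its last probe, or from the start of the cell.

For $j<D$, the stock of the $g_j$-cell starting at $t$ must be zero if $t$ is within $2A_j\tau_j$ of the start of its $G_j$-cell. Otherwise, for each label $b$,
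\begin{equation}\label{eq:supply}
\sum_{b'\le b}v_j(b')\le\gamma^2\rho\sum_n(b-\bar w_n(t))_+,
\end{equation}
where $n$ runs over the layer-$(j+1)$ stock. The top layer of a shallow type must satisfy
\begin{equation}\label{eq:top}
\sum_{b'\le b}v_D(b')\le\gamma^{-1}N_\rho(1-e^{-\rho b/\gamma}).
\end{equation}
The top layer of a deep type must have {\em rent} $\sum_bv_D(b)R(b)$ at most $K$, where
\begin{equation*}
R(b)=\sup_k\,(\rho b)^{-1-s_k}\nu^{\theta_k},\qquad\nu=K\ell/N_\rho.
\end{equation*}
The {\em value} of the plan is the sum of three terms: the average over $B$-cells of $\hat\Phi$ of the combined layer-1 stock; the sum of the labels of all scheduled sensor probes, divided by $S$; and $\gamma^d$ times the total rent.
\end{defi}

\subsection{Performance of the Best Plan}
The next two propositions show that the best plan gives a near-optimal policy.

\begin{prop}[plans can be executed]\label{prop:run}
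A plan of value $V=O(K)$ yields a policy for the original network with $J\le V+O(\eps K)$. The policy uses $O(\eps K)$ sensors.
\end{prop}

\begin{NewProof}
We build a probing strategy for the rates $\gamma^3\rho$, thinning to $\rho$ where convenient. It repeats the plan in every period. At the start of each $g_j$-cell, it fills $v_j$ with distinct sensors whose known ages are at most their labels. A sensor may serve in several layers. Filling is possible whenever, for every $b$, at least $\sum_{b'\le b}v_j(b')$ sensors have known age at most $b$. Each such requirement is either $0$ or at least $K^{1/3}$.

{\it Top layer of a shallow type.} Probe all $N_\rho$ sensors every $\tau_DQ^{-2D}$ time units. A sensor whose age was at most $b/\gamma$ at the last such probe has known age at most $b$. By \eqref{eq:top}, the number of these sensors is binomial with mean at least $\gamma$ times the requirement. By Lemma~\ref{lem:sep} and \eqref{eq:z}, $N_\rho\le Ke^{\sqrt\ell-\ell^{0.9}}$. So $N_\rho$ and the cost $N_\rho Q^{2D}/x_D$ both sum to $o(K)$ over the types.

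{\it Top layer of a deep type.} The total rent is $O(\gamma^{-d}K)=o(K)$. Give each label $b$ with $v=v_D(b)>0$ its own group of $N'\ge N_\rho/\ell$ sensors, and the budget $Y=8vR(b)/c\le K$. Use $N''=\min\{N',\lceil Y\rceil\}$ sensors of the group. For every $k$,
\begin{equation*}
2v\le cY^{1-\theta_k}N''^{\theta_k}(\rho b/2)^{1+s_k}.
\end{equation*}
This follows from $Y/N'\le\nu$ if $N''=N'$, and from $R(b)\ge(\rho b)^{-\varphi}$ otherwise. Apply Lemma~\ref{lem:nest} to each sensor with mesh $b/2$, $p=2v/N''$ and $y=Y/N''$. At any time, the number with known age at most $b$ is a sum of independent indicators with mean at least $2v$. The total cost and the number of sensors used are $o(K)$.

{\it Lower layers.} Follow the schedules, and condition on the history at the start of a $G_j$-cell. By time $t$, a scheduled sensor has been observed on a part of $(t-b,t]$ of length at least $(b-\bar w_n)_+$. These sensors capture independently, and $\rho b=o(1)$. By \eqref{eq:supply}, the mean number found is at least $(1-o(1))\gamma$ times the requirement.

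By the Chernoff bound, all stocks of a period can be filled with probability $1-o(1)$. After a failure, suspend the plan until the next period.

In each block, probe the fast sensors at every step, and emulate the optimal strategy for the standard stock on the layer-1 stock (Lemma~\ref{lem:block}). A probe of a layer-$j$ sensor with label $b$ costs at most $b+g_j\le\gamma b$. Run the backup strategy alongside, and call its held age $\Delta''$. During a step, the held age is at most
\begin{equation*}
\min\{LK,\Delta'\}+h+(\Delta''-LK)_+,
\end{equation*}
where $\Delta'$ refers to the previous step. The total cost is therefore at most $\gamma V+O(\eps K)$. Lemma~\ref{lem:convert} with $\beta=\gamma^4$ completes the proof.
\end{NewProof}

\begin{prop}[plans lose almost nothing]\label{prop:extract}
For at least one choice of $d$, some plan has value at most $J^*+O(\eps K)$.
\end{prop}

\begin{NewProof}
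See Appendix~\ref{app:extract}.
\end{NewProof}

\section{The Approximation Scheme}
\begin{prop}[computing the best plan]\label{prop:dp}
A plan of minimum value can be found in time $K^{O_\eps(1)}$.
\end{prop}

\begin{NewProof}
We first bound the stocks. For a shallow type, \eqref{eq:top} and Lemma~\ref{lem:sep}(iii) give $\sum_bv_D(b)\le2A_D\omega z_D$. For a deep type, $\sigma_\rho\le1$ implies $N_\rho\le\ell z_{D+k+1}$ for some $k\ge0$. By \eqref{eq:zk}, $R(b)\ge K/(4A_D^2z_D)$. Hence $\sum_bv_D(b)\le4A_D^2\ell^2\omega z_D$, and $\ell^2\le Q$ for such a type. By \eqref{eq:supply}, passing from layer $j+1$ to layer $j$ multiplies the bound by at most $4A_jx_j$. So every stock has at most $Q^3$ bundles.

A layer has $O_\eps(D4^D)$ labels, and each entry of its stock vector takes $O_\eps(4^D)$ values. By Lemma~\ref{lem:sep}, one stock vector for every layer of every type can be written with
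\begin{equation*}
\sum_{D\ge1}O_\eps(\varphi^{-4D}\ell)\,O_\eps(D^34^D)=O_\eps(\ell)
\end{equation*}
bits.

The {\it configuration} of a schedule at time $t$ counts its bundles by label and by the interval $I_t$ of their last probe. It takes $\mathrm{pl}$ bits. The next configuration is determined by the current one and by how many bundles of each kind are probed.

Let $I\subseteq[0,S)$ be a dyadic interval with $|I|\ge B$. Its {\it interface} consists of, for every type:
\begin{enumerate}
\item the stock vectors of the layers with $g_j\ge|I|$, which are constant on $I$;
\item for any layer $j<D$ with $g_j\le|I|\le G_j$, the configurations at the two ends of $I$, taken before probing.
\end{enumerate}
Item 2) requires $|\ln(\tau_j/|I|)|=\mathrm{pl}$. For fixed $j\ge1$, $\tau_j$ is proportional to a positive integer power of $\rho$, so only $\mathrm{pl}$ pairs of a type and a layer qualify. Thus $I$ has $e^{O_\eps(\ell)}=K^{O_\eps(1)}$ possible interfaces.

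Every constraint and cost of a plan belongs to one interval. A $G_j$-cell fixes the initial configuration. A $g_j$-cell with $j<D$ carries the probes at its left end, their cost, the change of configuration, and the constraints on $v_j$. A $g_D$-cell carries \eqref{eq:top} or the rent, and a $B$-cell carries $\hat\Phi$. Each can be evaluated from the interface, after enumerating the $\mathrm{pl}$ bits that describe the probes.

We therefore compute, from the leaves upward, the least cost inside each interval for each interface. The two children must inherit the stock vectors and the outer configurations of their parent, and must agree at their common end. There are at most $2K^2$ intervals.
\end{NewProof}

\medskip
\noindent{\it Proof of Theorem~\ref{thm:main}.}
Let $K_0(\eps)$ be large enough for Sections~\ref{sec:block} and~\ref{sec:plan}. The largest rounded rate is at least $(2K)^{-\varphi}$, so there is $q^\circ(\eps)>0$ such that $\max_nq_n<q^\circ$ implies $K\ge K_0$. Appendix~\ref{app:small} treats the case $\max_nq_n\ge q^\circ$.

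Otherwise, round the rates and find $K$ by testing the powers of two up to the reciprocal of the largest rate. Each test is fast. If $\xi>0$, the infimum defining $\sigma$ is attained at the first $j\ge1$ with $x_j\ge1$. Since $\xi/\ln\gamma$ is an integer combination of $1$ and the quadratic irrational $\varphi$, we have $1/\xi=O_\eps(\ell)$, and this $j$ is $O_\eps(\ln\ell)$.

If $N<K^{1/3}$, no bundle can be filled, and the empty plan is the only one. If $N\ge K^{1/3}$, Proposition~\ref{prop:dp} finds the best plan for every $d$ in time $N^{O_\eps(1)}$. Rounding up did not increase the optimum. Hence Propositions~\ref{prop:order}, \ref{prop:run} and~\ref{prop:extract} give a policy with
\begin{equation*}
J\le J^*+O(\eps K)\le(1+O(\eps))J^*
\end{equation*}
that uses $O(\eps J^*)$ sensors. Executing it requires only the plan, the tables for the standard stocks, counters, and the sampling steps described above. Rescaling $\eps$ proves the theorem.\hfill$\blacksquare$

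\section{Conclusion}
With independent Bernoulli sensing and untruncated ages, partially observable minimum-age scheduling can be solved to any fixed relative accuracy in polynomial time. The hardness of general POMDPs is therefore no barrier to near-optimal sampling in this model. The proof confines the essential feedback to a control problem of constant size, and supplies that problem with sensors through a deterministic plan.

The constants are far too large for direct implementation. We leave open whether the degree of the polynomial can be made independent of $\eps$, whether exact optimization is hard, and whether the scheme extends to truncated ages or to sensing channels with memory.

\appendices

\section{}\label{app:occ}
This appendix proves Lemma~\ref{lem:occ}. We use two facts.

{\it Fact 1.} Each sample reveals a new piece of a Poisson process, chosen on the basis of the past. So the number of captures in $(t-b,t]$ revealed by time $t$ equals
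\begin{equation}\label{eq:comp}
\rho\sum_n(b-w_n(t))_++M,
\end{equation}
where $M$ is a sum of martingale differences and $\mathbb EM^2$ is the mean of the first term. The same holds for any set of sensors determined by the history up to time $t-b$.

{\it Fact 2.} Given the revealed history, the true age is at least the minimum of $\alpha$ and an exponential variable of rate $\rho$. So a sample has expected cost at least $(1-e^{-\rho\alpha})/\rho\ge\min\{\rho\alpha,1\}/(2\rho)$.

Assume $\kappa>0$, since otherwise there is nothing to prove. Write $s,\theta$ for $s_k,\theta_k$, and $s',\theta'$ for $s_{k+1},\theta_{k+1}$. By \eqref{eq:st}, $(1-s')(1+s)=s'$ and $\theta'=(1-s')\theta$. The case $k=\infty$ follows from finite $k$ by taking limits.

\subsection{Proof of \eqref{eq:occ1}}
Put $f(x)=\pi(x/\rho)$. Clearly $f(x)\le xN'$. A sample finds a new capture with probability $1-e^{-\rho w}$, which by Fact 2 is at most $\rho$ times its expected cost. A sensor with $\alpha\le b$ has had such a sample in the last $b$ time units. Hence $f(x)\le x\kappa$.

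Let $b'\ge b$. A sensor sampled in the last $b$ time units either has $\alpha\le2b'$, or its last sample cost more than $b'$. On average, at most $b\kappa/b'$ sensors are of the second kind. Fact 1 therefore gives
\begin{equation}\label{eq:frec}
f(x)\le xf(2x')+x^2\kappa/x'\qquad(x'\ge x).
\end{equation}
With $r=\kappa/N'$, the claim is $f(x)\le8\kappa x^{1+s_k}r^{-\theta_k}$. It holds for $k=0$. Assume it for $k$, and put $x'=x^{1-s'}r^{\theta'}/4$. If $x'\ge x$, each term on the right of \eqref{eq:frec} is at most $4\kappa x^{1+s'}r^{-\theta'}$. If $x'<x$, the claim for $k+1$ follows from $f(x)\le x\kappa$.

\subsection{Proof of \eqref{eq:occ2}}
Let $Z_k$ be the left side of \eqref{eq:occ2}. Known ages are at least true ages, which are exponential, so $Z_0\le N'\ln(e/\rho)$.

A capture revealed at age $u\le1/\rho$ contributes at most $(\rho u)^{-s'}/(\rho s')$ to the time integral defining $Z_{k+1}$. Since $1/2\le s'\le1/\varphi$, a sample with window $w$ contributes in expectation at most $5\rho^{-1}\min\{\rho w,1\}^{1-s'}$. Let $\hat\chi=\min\{\chi,1\}$ just before the sample. The last bound equals
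\begin{equation*}
5\big(\min\{w,1/\rho\}\,\hat\chi^{-1-s}\big)^{1-s'}(\hat\chi/\rho)^{s'}.
\end{equation*}
Per slot, the quantities $\hat\chi/\rho$ have expected sum at most $2\kappa$, by Fact 2. For samples with $\chi\le1$, the first bracket has expected sum at most $Z_k$ per slot, because $\chi$ is nondecreasing over a window. For the other samples, it has expected sum at most $2\min\{N',\kappa\}$ per slot. H\"older's inequality gives
\begin{equation*}
Z_{k+1}\le5\big(Z_k+2\min\{N',\kappa\}\big)^{1-s'}(2\kappa)^{s'}.
\end{equation*}
Since $\min\{N',\kappa\}\le\kappa^{1-\theta}N'^\theta$ and $10\sqrt{104}<102$, induction proves \eqref{eq:occ2}.

\section{}\label{app:block}
This appendix proves Lemma~\ref{lem:block}. We may assume that no sensor is probed twice in a step.

We first modify the strategy for $P$. Once it has seen a capture of the current step, its remaining probes in that step are answered by private simulation. This does not increase $\Delta'$ at any time. If it is about to exceed mass $\lambda$ of real probes in one step, it stops probing for the rest of the block. This has probability at most $He^{-\eps(\lambda-1)}$. Choose $\lambda$ to make that at most $\eps/L$, so the modification costs at most $\eps K$ per unit time. Call the modified strategy the {\it leader}. It probes total mass at most $H\lambda$.

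A {\it follower} on $P'$ answers the leader's probes as follows. Group each player's sensors by price class and by the last step in which they were probed. For each step and group, lay the sensors probed by the leader side by side on a half-line, as intervals whose lengths are their masses. Do the same for the follower. The follower probes just enough sensors of its own group to cover the leader's intervals. It places each capture it finds uniformly in the interval of the capturing sensor. This produces a Poisson process of intensity $1/K$ on the product of the half-line and the group's unobserved time window. If the follower's group runs out, it extends the process with fictitious points. Each of the leader's sensors is given the points over its interval, so the leader's observations have the correct law.

Call the positive part of the leader's mass minus the follower's mass in a group its {\it shortfall}. For the initial groups, count only mass $H\lambda$ of the leader, less what it has used. Initially the shortfall of a class is at most $\zeta$. In one step, the fictitious mass in a group is at most its shortfall, and its shortfall grows by at most $\zeta$. The shortfall of the newly formed group is at most the total fictitious mass of the class. So the total shortfall $\Sigma$ of a class becomes at most $2\Sigma+H\zeta$, and it stays $O_\eps(\zeta)$.

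A fictitious point thus appears with probability $O_\eps(\zeta)$. If none appears, the follower's $\Delta'$ is at most the leader's. A label equals price times mass times $K^2$. Price differences within classes therefore cost at most $c_0\lambda K^2/h$ per unit time, which is at most $\eps K$ if $c_0\le\eps^2/\lambda$. Overshooting by mass at most $\zeta$ per group and step costs $O_\eps(\zeta K)$. This proves the lemma.

\section{}\label{app:extract}
This appendix proves Proposition~\ref{prop:extract}. We turn a random stretch of a near-optimal run into a plan, and bound the expected value of that plan.

Take a policy with $J(\mu)\le J^*+1$. Take $T$ so large that its average cost $J$ over $T$ slots is at most $J^*+2$ and all end effects are negligible. The ranges $(d,5d]$ are disjoint. So we can fix $d$ such that the types with depth in $(d,5d]$ occupy an expected fraction at most $\eps/L$ of the slots.

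Place the origin of the period uniformly in $[0,T-S]$. Every fixed point of the period is then a uniform time, and we also write $\av\cdot$ for expectations averaged over cells. For a retained type, let $\kappa$ be its cost per slot, and put $W=\omega+\kappa/K$. By Proposition~\ref{prop:order}, the $W$ sum to $O(1)$.

\subsection{The Pools of the Policy}
{\it Pool $j$} of a $g_j$-cell consists of the sensors of the type whose age at the start of the cell is at most $A_j\tau_j$. Here age means known age, except in layer $D$ of a shallow type, where it means true age. Each member gets the least label that is at least $\gamma$ times its age. Let $r_j(b)$ count the members with label $b$. Then
\begin{equation}\label{eq:pool}
\Big\langle\sum_br_j(b)\Big\rangle\le8A_j^2Wz_j.
\end{equation}
For known ages, this is \eqref{eq:occ3} optimized over $k$, since $z_1\le\dots\le z_{j+1}$. For true ages, it follows from Lemma~\ref{lem:sep}(iii).

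When $t-b$ and $t$ lie in one $g_j$-cell, let $U_j(t,b)$ count the sensors of the type outside pool $j$ that are sampled in $(t-b,t]$. Otherwise put $U_j=0$. Such a sensor either had a sample costing more than $A_j\tau_j/2$, or reached age at most $A_j\tau_j/2$ during the cell. In the second case it belongs to the pool for the next $A_jQ/4$ cells, and these runs of cells are disjoint for a given sensor. By \eqref{eq:pool},
\begin{equation}\label{eq:out}
\av{U_j(t,b)}\le\frac{2b\kappa}{A_j\tau_j}+\frac{32A_jWz_j}Q.
\end{equation}

\subsection{Construction of the Plan}
We construct the layers from $D$ down to $1$, maintaining $v_j\le\gamma^{-j}r_j$.

{\it Stocks.} Start from $\gamma^{-j}r_j$. Let $E$ be its largest violation of \eqref{eq:supply} or \eqref{eq:top}, with $E=0$ for the top layer of a deep type. Remove a total of $E$, beginning with the smallest labels. Then round each entry down to an allowed value. Where the plan requires a zero stock, use zero.

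Define the {\it deficit} $e_j=\sum_b(r_j(b)-\gamma^{j+1}v_j(b))_+$. Rounding an entry $y$ leaves at least $y/\gamma-u_j$. Hence, where a zero stock is not required,
\begin{equation}\label{eq:def}
e_j\le\gamma^jE+O(\Gamma^2u_j).
\end{equation}

{\it Schedules.} In a $G_j$-cell, give a member of pool $j+1$ with label $b$ the weight $y_n=v_{j+1}(b)/r_{j+1}(b)\le1$. Round its sampling times up to the $g_j$-grid, and drop those that reach the end of the cell. The sensor traces a path in the network whose nodes are triples of a grid time $t$, a label and an interval $I_t$. Arcs that represent a probe cost the label.

With weights $y_n/u_{j+1}$, these paths form a flow with integer supplies. By the integrality theorem for minimum-cost flows \cite{AMO}, there is an integer flow of no greater cost in which the flow through every node is rounded up or down. Its paths are the schedule. At each time, the rounding affects $O(\Gamma^2)$ bundles.

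\subsection{The Deficits Are Small}
Put $\hat e_j=\av{e_j}/(Wz_j)$. In the top layer of a shallow type, $\gamma^DE$ is at most the largest deviation of $O(\Gamma)$ binomial counts from their means, which are $O(\Gamma Wz_D)$. Since $Wz_D\ge K^{1/3}$, \eqref{eq:def} gives $\hat e_D=O(\Gamma^2/Q)$. The same bound holds for a deep type.

Let $j<D$, and let $t$ be a grid time at which a zero stock is not required. Members of pool $j$ with label at most $b$ have a revealed capture in the last $b/\gamma$ time units. By \eqref{eq:comp},
\begin{equation*}
\sum_{b'\le b}r_j(b')\le\rho\sum_n(b/\gamma-w_n(t))_++M(b).
\end{equation*}
Each summand is at most $b$. For a member of pool $j+1$, it is also at most $(b-\bar w_n(t))_+$, because sampling times were rounded up. For these members, write $1\le\gamma^{j+2}y_n+(1-\gamma^{j+2}y_n)_+$, and note that the second terms sum to $e_{j+1}$. Comparing with \eqref{eq:supply} and using $\rho b\le2A_jx_j$, we obtain
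\begin{multline*}
\gamma^jE\le2A_jx_j\big[e_{j+1}+U_{j+1}(t,2A_j\tau_j)+O(\Gamma^3u_{j+1})\big]\\
+\max_b|M(b)|.
\end{multline*}
By Fact 1, \eqref{eq:pool} and \eqref{eq:out}, $\av{M(b)^2}=O(\Gamma^3Wz_j)$, so the last term is negligible. The cells with a required zero stock form a fraction $O(A_j/Q)$ of all cells. By the random choice of origin, \eqref{eq:pool} holds for each of them. Now use \eqref{eq:out}, \eqref{eq:def}, \eqref{eq:z} and $A_{j+1}=A_j^4$ to get
\begin{equation*}
\hat e_j\le2A_j\hat e_{j+1}+8A_j^{-2}+O(\Gamma^4/Q).
\end{equation*}
Since $\prod_{i<j}2A_i\le A_j$, this unrolls to
\begin{equation}\label{eq:e1}
\hat e_1\le\sum_j8/A_j+O(\Gamma^5/Q)=O(1/A).
\end{equation}

\subsection{The Cost of the Labels}
For $1\le j\le D$, charge a member of pool $j$ its label once for each $g_{j-1}$-cell in which the policy samples it. Let $X_j$ be the expected charge per unit time. The schedules cost at most $\sum_{j\ge2}X_j$ in expectation. There are three kinds of charges.

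1) The sensor has the smallest label of its layer. By \eqref{eq:pool} and \eqref{eq:z}, these charges total $O(A_j^2WK/(\eps Q))$ in layer $j$.

2) By the end of the $g_j$-cell, the sensor has a capture later than the one that determined its label. For a pool member, this has probability at most $\rho(A_j\tau_j+g_j)$ for known ages, and at most $\rho g_D$ for true ages. Both are $O(Qe^{-\sqrt\ell})$ by Lemma~\ref{lem:sep}(ii). Even if the sensor is charged in every $g_{j-1}$-cell, these charges total $e^{-\sqrt\ell}Q^{O(D)}WK$.

3) Otherwise, the sampled true age is at least $\gamma^{-2}$ times the label, and at most $A_j\tau_j+g_j$. These ranges are disjoint for different layers, and they lie above $K^{4/3}$. So each sample is charged in this way at most once.

Let $J_{\rm hi}$ be the part of $J$ due to samples costing at least $K^{4/3}$. Summing over layers and types,
\begin{equation}\label{eq:X}
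\sum_\rho\sum_jX_j\le\gamma^2J_{\rm hi}+O(\eps K).
\end{equation}

\subsection{The Cost of the Blocks}
Let $P$ be the union of the pools of layer 1 in a block, and condition on the entire history before the block. One strategy for the block problem on $P$ simulates all other slow sensors privately and replays the policy at the end of each step. It probes a member of $P$ when the policy first samples it in that step. Its probes cost $\sum_\rho X_1$ on average.

Call a slot {\it exceptional} if it lies in the first $2LK$ time units of its block, or if it samples an age below $LK$ from a slow sensor outside $P$. For any other slot, with sampled age $a$, its step has $\min\{LK,\Delta'\}\le\min\{LK,a\}+2h$. We claim that the expected fraction of exceptional slots is $O(\eps/L)$.
\begin{itemize}
\item The beginnings of blocks contribute $2\eps/L$. The types with depth in $(d,5d]$ contribute at most $\eps/L$.
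\item A type with $\xi<-\ln\ell$ contributes at most $\pi(2LK)$. By \eqref{eq:occ1} with $k=\infty$, this is at most $32L^2e^{\varphi\xi}\kappa/K$. These terms sum to $o(1)$.
\item Any other discarded type has $x_{5d}<1$ and $N_\rho<K^{1-\varphi^{-9d}}$. By \eqref{eq:logs}, $\ln(K/z_{5d+1})=O(\varphi^{-10d}\ell)$. So \eqref{eq:occ3} with $j=0$ and $k=5d$ gives $\pi(2LK)\le e^{-\ell^{0.9}}$. There are $O_\eps(\ell)$ such types.
\item For a retained type, apply Fact 1 to the sensors outside pool 1. They contribute at most $2\rho LK\av{U_1(t,2LK)}$, which is $O(WL^2/A)$ by \eqref{eq:out}.
\end{itemize}
This proves the claim. Samples costing at least $K^{4/3}$ occupy a fraction $o(1)$ of the slots. Hence
\begin{equation}\label{eq:Phi}
\av{\Phi(P)}\le\sum_\rho X_1+J-J_{\rm hi}+O(\eps K).
\end{equation}

For each type and label, keep only $\min\{r_1(b),\lceil\gamma^2v_1(b)\rceil\}$ members of $P$. This deletes at most $e_1$ sensors of the type. By \eqref{eq:delete} and \eqref{eq:e1}, it raises $\av\Phi$ by $O(LB/A)=O(\eps K)$. The remaining counts are at most $\gamma^3v_1(b)$. So the profile of the plan's stock is at least the remaining profile minus $3\eta H\lambda\le\zeta$, and standardizing loses another $\zeta$. By Lemma~\ref{lem:block}, the bound \eqref{eq:Phi} also holds for the expected $\hat\Phi$ term of the plan.

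\subsection{The Rent}
Consider a deep type. Uniformly over the labels of layer $D=3d$, we have $\ln(1/\rho b)=(1+o(1))\varphi^{-6d-1}\ell$. Also $\ln\nu\le\varphi^{-9d}\ell+\ln\ell$. The logarithm of the ratio of terms $k+1$ and $k$ in $R(b)$ is
\begin{equation*}
\frac{\ln(1/\rho b)-F_{2k+2}\ln\nu}{F_{2k+1}F_{2k+3}}.
\end{equation*}
If $\nu\le1$, the supremum is at $k=\infty$. Otherwise, as $b$ varies, it is attained at no more than two values of $k$, both with $F_{2k+2}\ge\varphi^{3d}/4$. Since $d\ge\ln\ln\ell$, in all cases $\theta_k\le1/\ln\ell$. For each such $k$, \eqref{eq:occ2} gives
\begin{align*}
\Big\langle\sum_br_D(b)(\rho b)^{-1-s_k}\Big\rangle\nu^{\theta_k}&\le102\,\kappa^{1-\theta_k}(2K\ell^2)^{\theta_k}\\
&=O(\kappa+K/\ell^2),
\end{align*}
because $(2\ell^4)^{\theta_k}=O(1)$. As $v_D\le\gamma^{-3d}r_D$, the expected rent term of the value is $O(\gamma^{-2d}K)=o(K)$.

Together with \eqref{eq:X} and \eqref{eq:Phi}, this bounds the expected value by $\gamma^2J+O(\eps K)=J^*+O(\eps K)$. Choose an outcome whose value is at most the expectation. Its total rent is $O(\gamma^{-d}K)\le K$, and it meets all other constraints by construction. This proves the proposition.

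\section{}\label{app:small}
This appendix proves Theorem~\ref{thm:main} when $q_1=\max_nq_n\ge q^\circ(\eps)$. Since $J^*\ge1$, additive errors of $O(\eps)$ suffice.

Choose an integer $a^\circ$, depending only on $\eps$, such that $\mathbb E(a_1^t-a^\circ)_+\le\eps$ and $q'=\eps/(a^\circ)^3<q^\circ$. Given a policy, replace every sample of a sensor with $q_n<q'$ by a sample of sensor 1, and simulate the replaced sensors privately. A sample of such a sensor finds a new capture of age at most $a^\circ$ with probability at most $q'a^\circ$. Each such capture has age at most $a^\circ$ in at most $a^\circ$ slots. So the replacement costs at most $\eps+q'(a^\circ)^3=2\eps$ per slot. We may thus assume that all $q_n\ge q'$.

For a large constant $M_0$, put $T_0=\lceil M_0^2/\eps\rceil$. Consider minimizing the mean of $\min\{a,M_0\}$ over $T_0$ slots, starting from stationarity with no information. Truncated ages are Markov, so only they need be observed. Any stretch of $T_0$ slots of any policy can be imitated with a privately generated past. After the first $M_0$ slots, the real and imitated truncated ages agree. The finite-horizon optimum is therefore at most $J^*+O(\eps)$.

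Round each $q_n$ up to a multiple of $\delta_0=1/\lceil T_0M_0^2/\eps\rceil$. Each sample examines at most $M_0$ Bernoulli variables, so the cost of every finite-horizon policy changes by at most $T_0M_0^2\delta_0\le\eps$. At most $T_0$ sensors of each rounded value can be used. Keep that many, solve the resulting problem of size $O_\eps(1)$ exactly, and repeat its solution every $T_0$ slots, forgetting the past each time. Removing the truncation adds at most
\begin{equation*}
\sum_{n\text{ kept}}\mathbb E(a_n^t-M_0)_+\le\frac{T_0}{\delta_0}\cdot\frac{e^{-q'M_0}}{q'}
\end{equation*}
per slot. This is at most $\eps$ for large $M_0$, since $T_0/\delta_0$ is polynomial in $M_0$. The policy has cost $J^*+O(\eps)$ and uses $O_\eps(1)$ sensors.

\begin{thebibliography}{99}
\bibitem{KYG} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in {\it Proc. IEEE INFOCOM}, 2012.
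\bibitem{Shao} Y. Shao, Q. Cao, S. C. Liew, and H. Chen, ``Partially observable minimum-age scheduling: The greedy policy,'' arXiv:2009.13441, 2020.
\bibitem{KP} A. E. Kal{\o}r and P. Popovski, ``Timely monitoring of dynamic sources with observations from multiple wireless sensors,'' arXiv:2012.12179, 2020.
\bibitem{ZK} Z. Zhao and I. Kadota, ``Optimizing age of information without knowing the age of information,'' arXiv:2501.06688, 2025.
\bibitem{Wang} X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu, and X. Chen, ``Partially observable restless bandits for age-optimal scheduling over Markov channels,'' arXiv:2605.21016, 2026.
\bibitem{CUA} I. Cosandal, S. Ulukus, and N. Akar, ``When and which sensor to observe? Timely tracking of a joint Markov source,'' arXiv:2606.30623, 2026.
\bibitem{PT} C. H. Papadimitriou and J. N. Tsitsiklis, ``The complexity of optimal queuing network control,'' {\it Math. Oper. Res.}, vol. 24, 1999.
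\bibitem{Whittle} P. Whittle, ``Restless bandits: Activity allocation in a changing world,'' {\it J. Appl. Probab.}, vol. 25A, 1988.
\bibitem{WW} R. R. Weber and G. Weiss, ``On an index policy for restless bandits,'' {\it J. Appl. Probab.}, vol. 27, 1990.
\bibitem{LZ} K. Liu and Q. Zhao, ``Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access,'' {\it IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{GMS} S. Guha, K. Munagala, and P. Shi, ``Approximation algorithms for restless bandit problems,'' {\it J. ACM}, vol. 58, 2010.
\bibitem{Liu} K. Liu, ``Relaxed indexability and index policy for partially observable restless bandits,'' arXiv:2107.11939, 2021.
\bibitem{KSY} C. Kenyon, N. Schabanel, and N. Young, ``Polynomial-time approximation scheme for data broadcast,'' in {\it Proc. ACM STOC}, 2000.
\bibitem{IK} R. Kleinberg and N. Immorlica, ``Recharging bandits,'' in {\it Proc. IEEE FOCS}, 2018.
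\bibitem{FLX} H. Fu, J. Li, and P. Xu, ``A PTAS for a class of stochastic dynamic programs,'' in {\it Proc. ICALP}, 2018.
\bibitem{LY} J. Li and W. Yuan, ``Stochastic combinatorial optimization via Poisson approximation,'' in {\it Proc. ACM STOC}, 2013.
\bibitem{DGIM} M. Datar, A. Gionis, P. Indyk, and R. Motwani, ``Maintaining stream statistics over sliding windows,'' {\it SIAM J. Comput.}, vol. 31, 2002.
\bibitem{Arora} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' {\it J. ACM}, vol. 45, 1998.
\bibitem{AMO} R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, {\it Network Flows}. Prentice Hall, 1993.
\end{thebibliography}

\end{document}
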